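\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Multimodal Contrastive Learning\\with Noisy Pairs and Unpaired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
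\maketitle

\begin{abstract}
Multimodal contrastive learning (MMCL) is trained on pairs of which many are wrongly matched. In a linear model with unknown noise covariance, Nakada et al.\ (2023) showed that MMCL recovers $r$ shared features in dimension $d$ with squared error $O(rd\log(n+d)/(\eta^2n))$ when a fraction $\eta$ of the $n$ pairs is correct.
(i) For Gaussian data and every $\eta\in[0,1]$, we show that the minimax risk is of order $r\wedge rd/n_{\rm eff}$, where
\[
n_{\rm eff}=\min(\eta n,\ \eta^2nK)+\min(n,K),\qquad K=e^{\Theta(r)}.
\]
Our upper and lower bounds differ only in constant factors and in the constant in this exponent. As $r$ grows, the cost of noisy pairs falls from $\eta^{-2}$ to $\eta^{-1}$ and then disappears.
(ii) The upper bound is attained in polynomial time when $\eta^2n\gtrsim d\log^4n$.
(iii) A sample of $n$ unpaired observations is worth $\min(n,e^{\Theta(r)})$ pairs. When $r\gtrsim\log n$, one rematching step gives the clean-data rate for sub-Gaussian data, starting from $O(d)$ trusted pairs in place of the $\tilde O(d^3/r)$ required before.
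\end{abstract}

\section{Introduction}

Vision-language models such as CLIP \citep{radford} learn from very large collections of image-text pairs. These collections are assembled automatically. A caption is often attached to the wrong image, and much of the available data carries no pairing at all. How much of such a dataset can a learner use?

\citet{nakada} studied this question for multimodal contrastive learning (MMCL) with linear encoders. In their model the two modalities share $r$ latent features, each modality has its own noise with arbitrary covariance, and the observed pairing agrees with the true one on a fraction $\eta$ of $n$ samples. Their Theorem 3.1 bounds the squared feature recovery error of the linear contrastive loss by
\begin{equation}\label{eq:old}
O\Bigl(r\wedge\frac{rD\log(n+d)}{\eta^2n}\Bigr),
\end{equation}
where $d$ is the ambient dimension and $D\le3d$ is an effective dimension. In this bound, $n$ noisy pairs count as $\eta^2n$ clean ones.

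\citet{pareek} showed that the dependence on $\eta$ is tight for that loss. They also showed that filtering with a teacher improves the error to $O(\frac{rd}{\eta n}\wedge\frac{r^3d}{n})$ when the noise is isotropic Gaussian and $\eta^2n\gtrsim d$. As they point out, under isotropic noise the features can also be found by PCA on each modality, and filtering under a general noise covariance is much harder to analyze. With general noise the marginal laws may say nothing about the features. For that model, we know of no earlier improvement of the dependence on $\eta$ in \eqref{eq:old}, and of no minimax lower bound that captures it.

Unpaired data raise the same issue. Theorem 4.1 of \citet{nakada} uses $n$ unpaired samples as if they were paired, provided that $r\gtrsim\log n$ and that about $D^3/r$ trusted pairs are available, up to logarithms. It leaves open whether either condition is needed.

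\textbf{Our contributions} are the following.
(i) We give upper and lower bounds on the minimax risk for Gaussian data that hold for all $n$, $\eta$ and $r$, with any number of trusted pairs (Theorem \ref{thm:main}). They have the same form and contain no logarithmic factors. The power $\eta^{-2}$ in \eqref{eq:old} is optimal for bounded $r$, and it can be improved by a factor exponential in $r$ until the clean-data rate is reached.
(ii) We analyze a truncated contrastive loss that achieves this gain without bias under unknown noise covariance, and an iteration of SVDs that does so in polynomial time (Theorem \ref{thm:trunc}).
(iii) Under the sub-Gaussian assumptions of \citet{nakada}, we remove both $\eta$ and the logarithm from \eqref{eq:old} when $r\gtrsim\log n$, and reduce the number of trusted pairs to $O(D)$ (Theorem \ref{thm:rematch}). For smaller $r$, unpaired Gaussian data are still worth $e^{\Theta(r)}$ pairs, and no more (Theorems \ref{thm:main} and \ref{thm:shuffled}).

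Section \ref{sec:svd} sets up the losses. Section \ref{sec:noisy} states the minimax theorem and treats noisy pairs. Section \ref{sec:unpaired} treats unpaired data, and Section \ref{sec:disc} discusses what remains open. Proofs are in the appendix.

\subsection{Related Works}

\paragraph{Multimodal Contrastive Learning}
The model, the link between contrastive losses and SVD, and the idea of re-pairing samples with an initial encoder are due to \citet{nakada}. Our truncated loss is a smooth form of the score filtering analyzed by \citet{pareek}. The iteration that we apply to it is a generalized power method \citep{journee}.

\paragraph{Broken Samples}
\citet{degroot} studied the estimation of a scalar correlation from a sample whose pairing has been lost. \citet{bai} and \citet{jiao} determined when dependence can be detected in such a sample if the joint law is known. We use their second moment formula. The statistic behind Theorem \ref{thm:shuffled} is in the spirit of the tests of \citet{jiao}, which compare the fluctuations of two empirical measures. For a Gaussian model with a hidden permutation and a fixed number of correct pairs, \citet[Section S8]{portability} computes the Fisher information at zero correlation, and notes that this does not give a minimax bound for subspaces. We need the information at constant correlation, where the pairing is partly recoverable. We convert it into a risk bound by the equivariant van Trees argument of \citet{wahl}.

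\paragraph{Database Alignment and Procrustes Matching}
With known correlation structure, Gaussian databases can be aligned once the information per pair is of order $\log n$ \citep{dai}. Optimizing jointly over a rotation and a permutation was proposed by \citet{grave} and analyzed by \citet{even}. \citet{niu} give an information-theoretic guarantee and a polynomial-time algorithm for that problem. These analyses concern recovery of the matching when all directions are correlated and the covariances are known. Here the correlated subspaces are unknown and are the object of estimation.

\subsection{Notation}
We write $\lambda_j(M)$ for the $j$-th largest singular value of $M$, and $\|M\|$, $\|M\|_F$, $\|M\|_*$ for its operator, Frobenius and nuclear norms. Let $\|M\|_{(q)}=(\sum_{j\le q}\lambda_j(M)^2)^{1/2}$, which is the supremum of $\ip{M}{\Delta}$ over $\Delta$ of rank at most $q$ with $\|\Delta\|_F\le1$. The effective rank of a covariance matrix is $r(\Sigma)=\tr\Sigma/\|\Sigma\|$, with $r(0)=0$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The positive constants $c,C$ may change from line to line. They, and all constants with subscripts, depend only on the parameters $\kappa,B,\sigma$ introduced below.

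\section{Contrastive Losses and SVD}\label{sec:svd}

Linear encoders $G_1\in\R^{r\times d_1}$ and $G_2\in\R^{r\times d_2}$ assign the similarity $x^\top Ay$ to a pair $(x,y)$, where $A=G_1^\top G_2$. If the encoders have orthonormal rows, $A$ belongs to
\[
\cA=\{UV^\top: U\in\R^{d_1\times r},\ V\in\R^{d_2\times r},\ U^\top U=V^\top V=I_r\}.
\]
Let $\pol(M)$ be a maximizer of $\ip{A}{M}$ over $\cA$. It is obtained from the rank-$r$ SVD of $M$ by setting the singular values to one.

For a function $f$ and observed pairs $(x_i,y_i)_{i\le n}$, consider the loss
\begin{equation}\label{eq:loss}
\mathcal L_f(A)=\frac1n\sum_{i,j}f(x_i^\top Ay_j)-\sum_if(x_i^\top Ay_i).
\end{equation}
The choice $f(s)=s$ gives the linear contrastive loss. In general, $-\nabla\mathcal L_f(A)$ is a contrastive cross-covariance matrix in the sense of \citet{nakada}, with weights given by $f'$. We use the following elementary facts to analyze an SVD step.

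\begin{lem}\label{lem:pol}
Let $M_0$ have rank $r$ and $\lambda_r(M_0)\ge\lambda$, and let $A_0=\pol(M_0)$. For all $A\in\cA$ and all $M$,
\[
\ip{A_0-A}{M_0}\ge\frac\lambda2\|A-A_0\|_F^2,\qquad\|\pol(M)-A_0\|_F\le\frac2\lambda\|M-M_0\|_{(2r)}.
\]
If $M$ has rank $r$, the Frobenius $\sin\Theta$ distance between the column spaces, or the row spaces, of $M$ and $M_0$ is at most $\|M-M_0\|_F/\lambda$.
\end{lem}

\section{Minimax Robustness to Noisy Pairs}\label{sec:noisy}

\subsection{Data Generating Process}

We use the model of \citet{nakada}. For an unknown permutation $\pi$ of $\{1,\dots,n\}$,
\begin{equation}\label{eq:model}
x_i=U_1^*\Sigma_z^{1/2}w_i+\Sigma_\xi^{1/2}\zeta_i\in\R^{d_1},\qquad
y_{\pi(i)}=U_2^*\Sigma_{\tilde z}^{1/2}w_i+\Sigma_{\tilde\xi}^{1/2}\tilde\zeta_i\in\R^{d_2}.
\end{equation}
The matrices $U_1^*,U_2^*$ have $r$ orthonormal columns. All coordinates of all $w_i,\zeta_i,\tilde\zeta_i$ are independent, centered and $\sigma$-sub-Gaussian with unit variance, and the \emph{true pairs} $(x_i,y_{\pi(i)})$ are identically distributed. The model is \emph{Gaussian} if the coordinates are standard normal.

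We observe $(x_i,y_i)_{i\le n}$. The permutation has at least $m=\eta n$ fixed points, whose locations are unknown. We also observe $\ell\ge0$ further independent true pairs, called \emph{trusted}. Theorem 3.1 of \citet{nakada} concerns $\ell=0$, and the semi-supervised setting of their Theorem 4.1 is $m=0$.

\begin{asm}\label{asm}
The eigenvalues of $\Sigma_z$ and $\Sigma_{\tilde z}$ lie in $[\kappa^{-2},1]$, and $\|\Sigma_\xi\|\vee\|\Sigma_{\tilde\xi}\|\le B$.
\end{asm}

This is their condition number and signal-to-noise assumption, and it is in force throughout. Put $d=d_1\vee d_2$ and $D=r+r(\Sigma_\xi)+r(\Sigma_{\tilde\xi})$. The cross-covariance $\Sigma_{xy}$ of a true pair has rank $r$, and its nonzero singular values lie in $[\kappa^{-2},1]$. For estimated subspaces $\hat U_1,\hat U_2$, the error is
\[
\Err=\|\sin\Theta(\hat U_1,U_1^*)\|_F^2\vee\|\sin\Theta(\hat U_2,U_2^*)\|_F^2\le r .
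\]
When an estimator is a matrix of rank $r$, the subspaces are its column and row spaces.

\subsection{Analysis of the Minimax Risk}

Define the effective sample size
\begin{equation}\label{eq:neff}
n_{\rm eff}(K)=\ell+\min(\eta n,\ \eta^2nK)+\min(n,K).
\end{equation}
Let $\mathcal R$ be the infimum over all estimators of the supremum of $\E\,\Err$ over all Gaussian models satisfying Assumption \ref{asm} and all $\pi$ with at least $m$ fixed points.

\begin{thm}\label{thm:main}
Let $\kappa\ge1$ and $B\ge2$. There are constants $c_*,C>0$ such that for all $n\ge1$, $0\le m\le n$, $\ell\ge0$ and $d\ge2r$,
\[
\frac1{512}\Bigl(r\wedge\frac{rd}{n_{\rm eff}(2^r)}\Bigr)\ \le\ \mathcal R\ \le\ C\Bigl(r\wedge\frac{rd}{n_{\rm eff}(e^{c_*r})}\Bigr).
\]
\end{thm}

The terms of \eqref{eq:neff} come from the trusted pairs, the correct pairs among the noisy ones, and the pairs that were broken up. In three regimes the bounds agree up to a constant factor, as substitution shows.

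\begin{cor}\label{cor:regimes}
In Theorem \ref{thm:main}, let $\ell=0$. Then $\mathcal R$ is of order $r\wedge rd/n'$, where
\[
n'=\begin{cases}
\eta^2n&\text{if $r$ is bounded},\\
\eta n&\text{if } c_*^{-1}\log(1/\eta)\le r\le\log_2(\eta n),\\
n&\text{if } r\ge c_*^{-1}\log n .
\end{cases}
\]
\end{cor}

For example, take $\eta=n^{-1/3}$, $D\asymp d=n^{1/4}$ and $r\ge C\log n$. Then \eqref{eq:old} is $rn^{-1/12}\log n$, while the minimax risk is $rn^{-3/4}$.

\begin{rem}
In the model of \citet{pareek}, each pair is independently correct with probability $\eta$, and mismatched samples have no partners in the data. The lower bound holds there with the last term of \eqref{eq:neff} deleted; see the end of Appendix \ref{app:lower}. Hence, for bounded $r$, the gain from filtering under isotropic noise does not extend to unknown noise covariance, by any method.
\end{rem}

For bounded $r$ the linear estimator suffices. The logarithm in \eqref{eq:old} is removed by a sharper concentration inequality.

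\begin{prop}\label{prop:lin}
Let $h\ge D$ and $A^\circ=\pol(\Sigma_{xy})$. With probability at least $1-Ce^{-h}$, the estimator $\hat A=\pol(\sum_ix_iy_i^\top)$ satisfies $\Err\le\|\hat A-A^\circ\|_F^2\le Crh/(\eta^2n)$. Applied to the trusted pairs, it satisfies the same bound with $\ell$ in place of $\eta^2n$.
\end{prop}

\subsection{A Truncated Contrastive Loss}

Near the truth, a true pair has similarity of order $r$ and a mismatched pair has similarity of order $\sqrt r$. We therefore ignore small similarities. Let $\rho=\kappa^{-2}/(B+2)$, and define $f$ by $f(0)=0$ and
\begin{equation}\label{eq:f}
f'(s)=0\vee\Bigl(\frac{4s}{\rho r}-1\Bigr)\wedge1 .
\end{equation}
Thus $f(s)=0$ for $s\le\rho r/4$ and $f(s)=s-3\rho r/8$ for $s\ge\rho r/2$. Under anisotropic noise, selecting pairs by their similarity can bias the SVD by an amount that does not vanish as $n$ grows. Algorithm \ref{alg:trunc} whitens the data first, which removes the bias by symmetry.

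\begin{algorithm}
\caption{Truncated MMCL}\label{alg:trunc}
\begin{algorithmic}
\State Add independent $N(0,I)$ noise to every $x_i$ and $y_i$. Let $\hat\Sigma_x,\hat\Sigma_y$ be the resulting second moment matrices, and put $\hat x_i=\hat\Sigma_x^{-1/2}x_i$, $\hat y_i=\hat\Sigma_y^{-1/2}y_i$.
\State Form $\mathcal L_f$ from $(\hat x_i,\hat y_i)_{i\le n}$, with $f$ as in \eqref{eq:f}.
\State \textbf{Exact version:} let $\hat A$ minimize $\mathcal L_f$ over $\cA$.
\State \textbf{Iterative version:} let $A_0=\pol(\sum_i\hat x_i\hat y_i^\top)$, $A_{t+1}=\pol(-\nabla\mathcal L_f(A_t))$, and $\hat A=A_{\lceil\log_2n\rceil}$.
\State \textbf{Output:} $\hat\Sigma_x^{1/2}\hat A\hat\Sigma_y^{1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:trunc}
Let the model be Gaussian, $h\ge d$, and $r\ge r_0$ for a suitable constant $r_0$.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-h}$, the exact version of Algorithm \ref{alg:trunc} satisfies
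\[
\Err\le\frac{Crh}{\min(\eta n,\ \eta^2ne^{cr})}.
\]
\item[(ii)] The same holds for the iterative version if $\eta^2n\ge Ch\log^4(en)$ and $r\le C_0\log(en)$, where $C_0$ is the constant in Theorem \ref{thm:rematch}.
\end{enumerate}
\end{thm}

\section{Incorporating Unpaired Data}\label{sec:unpaired}

The mismatched samples in \eqref{eq:model} are themselves unpaired data, so the results of this section apply for every $\eta$. When $r\gtrsim\log n$, we re-pair all samples by a linear assignment.

\begin{algorithm}
\caption{Rematched MMCL}\label{alg:rematch}
\begin{algorithmic}
\State \textbf{Step 1.} Let $A$ be the estimator of Proposition \ref{prop:lin}, computed from the trusted pairs if $\ell\ge\eta^2n$ and from the noisy pairs otherwise.
\State \textbf{Step 2.} Let $\hat\pi$ maximize $\sum_ix_i^\top Ay_{\tau(i)}$ over permutations $\tau$.
\State \textbf{Output:} $\pol(\hat S)$, where $\hat S$ is the sum of $xy^\top$ over the trusted pairs and the pairs $(x_i,y_{\hat\pi(i)})$.
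\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rematch}
There is a constant $C_0$ such that the following holds in the sub-Gaussian model when $r\ge C_0\log(en)$ and $h\ge D$.
\begin{enumerate}
\item[(i)] If $\ell\vee\eta^2n\ge Ch$, then with probability at least $1-Ce^{-h}-n^{-2}$, Algorithm \ref{alg:rematch} satisfies
\[
\Err\le\frac{Crh}{n+\ell}.
\]
\item[(ii)] If $n\ge Ch$, the same holds for all $\ell\ge0$ and $\eta\ge0$ when Step 1 is replaced by maximizing $\sum_ix_i^\top Ay_{\tau(i)}$ jointly over $A\in\cA$ and $\tau$.
\end{enumerate}
\end{thm}

Part (i) gives the clean-data rate in polynomial time, throughout the range in which \eqref{eq:old} is informative and $r\ge C_0\log(en)$. It needs far fewer trusted pairs than Theorem 4.1 of \citet{nakada} because it does not recover the matching exactly. Up to $h$ errors are allowed, and they do not affect the rate.

For smaller $r$ we use no matching at all. The estimator in the next theorem maximizes the sum, over all $n^2$ pairs, of a doubly centered version of $f(x^\top Ay)$. It is defined in Appendix \ref{app:shuffled}.

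\begin{thm}\label{thm:shuffled}
Let the model be Gaussian and $r\le C_0\log(en)$. For every sufficiently small constant $c_*>0$, there is an estimator that ignores the observed pairing and satisfies $\E\,\Err\le Cre^{-c_*r}$ whenever $d\le e^{c_*r}$. Here $C$ may depend on $c_*$.
\end{thm}

By Theorem \ref{thm:main} with $m=0$, no method can extract more than the equivalent of $O(2^r)$ pairs from unpaired data. In particular, if $\ell=o(n)$ and $d=o(n)$, the risk $rd/n$ is attainable only if $2^r\gtrsim n$. So the condition $r\gtrsim\log n$ on the unpaired sample size, which the proof of \citet{nakada} uses, is necessary.

\begin{cor}\label{cor:poly}
In the Gaussian model, if $\eta^2n\ge Cd\log^4(en)$, a polynomial-time estimator satisfies $\Err\le Crd/n_{\rm eff}(e^{c_*r})$ with probability at least $1-Ce^{-d}-n^{-2}$.
\end{cor}

\section{Discussion}\label{sec:disc}

The latent dimension determines how much a wrong pairing costs. With few shared features, the linear contrastive loss is already optimal. With more, a learner can first recognize the correct pairs and then restore the broken ones.

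Three questions remain. First, we do not identify the constant in $K=e^{\Theta(r)}$. Outside the regimes of Corollary \ref{cor:regimes}, the two bounds in Theorem \ref{thm:main} may differ by a factor $e^{O(r)}$. Second, our upper bounds for $1\ll r\lesssim\log n$ use Gaussianity and the ambient dimension, whereas Proposition \ref{prop:lin} and Theorem \ref{thm:rematch} use neither. Third, when correct pairs are too few to initialize, our estimators use exhaustive search, and we do not know whether this can be avoided.

\appendix
\section{Proofs}

The published results (T1)--(T7) used below are stated in Appendix \ref{app:aux}. Our upper bounds improve as $m$ grows, so in proving them we let $m$ be the exact number of fixed points.

\subsection{Proofs of Lemma \ref{lem:pol} and Proposition \ref{prop:lin}}

Write $M_0=\sum_{j\le r}\lambda_ju_jv_j^\top$. Since $u_j^\top Av_j\le1$,
\[
\ip{A_0-A}{M_0}=\sum_j\lambda_j(1-u_j^\top Av_j)\ge\lambda(r-\ip{A}{A_0})=\tfrac\lambda2\|A-A_0\|_F^2.
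\]
For $A=\pol(M)$, the left side is at most $\ip{A-A_0}{M-M_0}\le\|A-A_0\|_F\|M-M_0\|_{(2r)}$. Finally, if $U_\perp$ spans the orthogonal complement of the column space of $M$, then $\lambda\|\sin\Theta\|_F\le\|U_\perp^\top M_0\|_F\le\|M-M_0\|_F$. This proves the lemma.

The mismatched pairs are dependent, and we handle this by the following observation.

\begin{lem}\label{lem:color}
For any permutation $\tau$, the pairs $(x_i,y_{\tau(i)})$ with $\tau(i)\ne\pi(i)$ split into three groups, each consisting of i.i.d.\ pairs with independent components.
\end{lem}
\begin{proof}
The pair $(x_i,y_{\tau(i)})$ involves the true pairs numbered $i$ and $\pi^{-1}\tau(i)$. These edges form disjoint cycles of length at least two, which have a proper edge coloring with three colors.
\end{proof}

Apply (T2) to the stacked vectors $(x_i,y_i)$ in each of the three groups, and in the group of correct pairs. With probability at least $1-4e^{-h}$,
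\[
\Bigl\|\sum_ix_iy_i^\top-m\Sigma_{xy}\Bigr\|\le C(\sqrt{nh}+h).
\]
If $h\le n$, Lemma \ref{lem:pol} gives Proposition \ref{prop:lin}. Otherwise its bound is trivial. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

Assume $d=d_1$ and put $K=2^r$. Take $\Sigma_z=\Sigma_{\tilde z}=I_r$ and $\Sigma_{\tilde\xi}=0$, fix $U_2^*$, and set
\[
U_1^*=U,\qquad\Sigma_\xi=2I-UU^\top,
\]
where $U$ consists of the first $r$ columns of a Haar orthogonal matrix $(u_1,\dots,u_d)$. Then $x_i\sim N(0,2I)$ for every $U$. Draw $\pi$ by fixing a uniform subset $S$ of size $m$ pointwise and permuting its complement uniformly.

Put $a_i=U^\top x_i/\sqrt2$, $b_j=U_2^{*\top}y_j$, and $g_{ik}=u_k^\top x_i/\sqrt2$ for $k>r$. The $g_{ik}$ are standard normal and independent of $(a,b)$. Given $\pi$, the pairs $(a_i,b_{\pi(i)})$ are i.i.d., with standard normal marginals and cross-covariance $\theta I_r$, where $\theta^2=1/2$. Let $\nu_\theta$ be the law of the $n$ noisy pairs $(a,b)$, averaged over $\pi$, and let $\gamma$ be the standard Gaussian law. Define
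\[
L=\frac{d\nu_\theta}{d\gamma},\qquad J=\E_{\nu_\theta}\|\nabla_a\log L\|^2 .
\]
For a single known true pair, the corresponding gradient is $\theta(b-\theta a)/(1-\theta^2)$, whose second moment is $r$. Including the trusted pairs in $L$ therefore replaces $J$ by $J_\ell=J+\ell r$.

\paragraph{Step 1: from information to risk.}
We follow the integration by parts of \citet{wahl}. Include the trusted pairs in $L$. The density of the data, relative to a measure that does not depend on $U$, is $L(a,b)$. For $j\le r<k$, let $\partial_{jk}$ be the derivative along the rotation with $\partial_{jk}u_j=u_k$ and $\partial_{jk}u_k=-u_j$. The score is
\[
V_{jk}=\partial_{jk}\log L=\sum_ig_{ik}\,\partial_{a_{ij}}\log L,\qquad\text{so that}\quad\sum_{j,k}\E V_{jk}^2=(d-r)J_\ell .
\]
Let $\hat\Pi$ be the projector onto $\hat U_1$, let $\mathsf e=\sum_{k>r}u_k^\top\hat\Pi u_k=\|\sin\Theta(\hat U_1,U)\|_F^2$, and let $\phi_{jk}=u_k^\top\hat\Pi u_j$. With the data held fixed, $\partial_{jk}\phi_{jk}=u_k^\top\hat\Pi u_k-u_j^\top\hat\Pi u_j$. Hence
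\[
\sum_{j,k}\partial_{jk}\phi_{jk}=d\,\mathsf e-r(d-r),\qquad\sum_{j,k}\phi_{jk}^2\le\mathsf e .
\]
Invariance of Haar measure gives $\E\,\partial_{jk}\phi_{jk}=-\E\,\phi_{jk}V_{jk}$. By Cauchy--Schwarz,
\[
r(d-r)-d\,\E\mathsf e\le\sqrt{(d-r)J_\ell\,\E\mathsf e}.
\]
Since $d\ge2r$, it follows that
\begin{equation}\label{eq:vt}
\mathcal R\ge\frac r4\wedge\frac{r^2d}{8J_\ell}.
\end{equation}

\paragraph{Step 2: information is controlled by entropy at a slightly larger correlation.}
Let $\theta'^2=\frac12+\frac1{4r}$. We claim that, for any prior on $\pi$,
\begin{equation}\label{eq:rev}
J\le4r\,\KL(\nu_{\theta'}\|\gamma).
\end{equation}
This is a reverse logarithmic Sobolev inequality \citep[see][Section 5.5]{bgl}, and we include the argument. Let $(a',b)\sim\nu_{\theta'}$, $\alpha=\theta/\theta'$, and $a=\alpha a'+\sqrt{1-\alpha^2}\,g'$ with independent standard normal $g'$. Then $(a,b)\sim\nu_\theta$. Differentiating the Gaussian convolution gives
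\[
\nabla_a\log L=\frac{\alpha}{1-\alpha^2}\bigl(\E[a'\mid a,b]-\alpha a\bigr).
\]
If instead $(a',b)\sim\gamma$, the law of $a'$ given $(a,b)$ is $N(\alpha a,(1-\alpha^2)I)$. Any law whose mean is at distance $t$ from $\alpha a$ has divergence at least $t^2/(2(1-\alpha^2))$ from this Gaussian. By the chain rule, the average divergence between the two conditional laws is at most $\KL(\nu_{\theta'}\|\gamma)$. Thus $J\le\frac{2\alpha^2}{1-\alpha^2}\KL(\nu_{\theta'}\|\gamma)$, and $\alpha^2/(1-\alpha^2)=2r$.

\paragraph{Step 3: the entropy.}
By Mehler's formula, the likelihood ratio kernel of one true pair at correlation $\theta'$ has singular values $\theta'^{|\beta|}$, $\beta\in\mathbb N^r$. Their squares sum to $K'=(1-\theta'^2)^{-r}\le2K$. Since $\theta'^2\le3/4$, (T7) shows that a uniformly shuffled sample of any size has divergence at most $4K'$ from $\gamma$.

Write $\nu=\nu_{\theta'}$. Let $\mu$ be the law in which the pairs in the hidden set $S$ are true and all other vectors are independent. Conditioning on $S$ and using convexity, $\KL(\nu\|\mu)\le4K'$. If $S'$ is an independent copy of $S$, then
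\[
\E_\mu\frac{d\mu}{d\gamma}=\E K'^{|S\cap S'|}\le(1+\eta(K'-1))^m\le e^{\eta^2nK'},
\]
by the comparison of hypergeometric and binomial laws \citep[Theorem 4]{hoeffding}. The Donsker--Varadhan inequality now gives
\[
\KL(\nu\|\gamma)=\KL(\nu\|\mu)+\E_\nu\log\frac{d\mu}{d\gamma}\le2\KL(\nu\|\mu)+\log\E_\mu\frac{d\mu}{d\gamma}\le(8+\eta^2n)K'.
\]
By \eqref{eq:rev}, $J\le r(64K+8\eta^2nK)$.

\paragraph{Step 4: conclusion.}
The gradient $\nabla_a\log L$ is the conditional expectation of the same gradient with $S$ or $\pi$ revealed, so revealing either can only increase $J$. Revealing $\pi$ gives $J\le rn$. Revealing $S$, and applying \eqref{eq:rev} to the shuffled remainder, gives $J\le r(m+32K)$. The three bounds together imply $J_\ell\le64r\,n_{\rm eff}(K)$, and \eqref{eq:vt} completes the proof. \qed

In the model where each pair is independently correct with probability $\eta$ and otherwise has independent components, the second moment of the likelihood ratio at $\theta'$ is $(1+\eta^2(K'-1))^n$. Then \eqref{eq:rev} gives $J\le8r\eta^2nK$, and revealing the correct pairs gives $J\le r\eta n$. This proves the remark after Corollary \ref{cor:regimes}.

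\subsection{The Population Loss}\label{app:pop}

Let the model be Gaussian, with the noise of Algorithm \ref{alg:trunc} added. The covariances $\Sigma_x,\Sigma_y$ have spectrum in $[1,B+2]$, and the joint covariance of a true pair is at least $I$. Put $\bar x=\Sigma_x^{-1/2}x$ and $\bar y=\Sigma_y^{-1/2}y$. Let $P$ be the law of $(\bar x,\bar y)$ for a true pair and $Q$ the product of its marginals. The cross-covariance under $P$ is $\Gamma=U\Lambda V^\top$, with $\Lambda$ diagonal and $\rho I_r\preceq\Lambda\preceq I_r$. Set $A^*=UV^\top$.

The maps $M\mapsto M^{\pm1/2}$ are Lipschitz, in operator and Frobenius norm, on matrices with spectrum in $[1/2,B+3]$. The matrix $\Sigma_x^{1/2}A^*\Sigma_y^{1/2}$ has the same column and row spaces as $\Sigma_{xy}$, and its $r$-th singular value is at least one. So if $\hat\Sigma_x,\hat\Sigma_y$ are within $\epsilon\le c$ of $\Sigma_x,\Sigma_y$ in operator norm, Lemma \ref{lem:pol} shows that for any $\hat A\in\cA$ the output $\hat\Sigma_x^{1/2}\hat A\hat\Sigma_y^{1/2}$ has
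\begin{equation}\label{eq:back}
\Err\le C(\|\hat A-A^*\|_F^2+r\epsilon^2).
\end{equation}

Write $s_A=\bar x^\top A\bar y$ and $H(A)=\E_Pf(s_A)-\E_Qf(s_A)$. Define the convex sets
\[
\cK=\{A:\|A\|\le2,\ \|A\|_F\le2\sqrt r\},\qquad\cK_0=\{A\in\cK:\ip A\Gamma\ge3\rho r/4\}.
\]
By (T1), there is $c_1>0$ such that for $r\ge r_0$,
\begin{equation}\label{eq:rare}
Q(s_A>\rho r/4)\le e^{-c_1r}\ \ (A\in\cK),\qquad P(s_A<\rho r/2)\le e^{-c_1r}\ \ (A\in\cK_0).
\end{equation}
Also, $\|s_\Delta\|_p\le Cp\sqrt r\|\Delta\|_F$ for every $\Delta$ under both laws. Under $Q$ the factor $\sqrt r$, which bounds the mean, can be dropped.

\begin{lem}\label{lem:pop}
For $r\ge r_0$, the following hold.
\begin{enumerate}
\item[(a)] $\nabla H(A^*)=U\Lambda'V^\top$, with $\Lambda'$ diagonal and $\frac\rho2I_r\preceq\Lambda'\preceq2I_r$.
\item[(b)] $\|\nabla H(A)-\nabla H(A')\|_F\le Ce^{-c_1r/2}\|A-A'\|_F$ for $A,A'\in\cK_0$.
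\item[(c)] Let $\|W_1-I\|\vee\|W_2-I\|\le\epsilon\le c$, and write $\tilde A=W_1^\top AW_2$. For all $A\in\cA$,
\[
H(\tilde A^*)-H(\tilde A)\ge c\|A-A^*\|_F^2-Cr\epsilon^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
\nabla H(A)=\Gamma+\E_P[(f'(s_A)-1)\bar x\bar y^\top]-\E_Q[f'(s_A)\bar x\bar y^\top].
\]
The two integrands vanish outside the events in \eqref{eq:rare}.

(a) Use orthonormal bases that extend $U$ and $V$. The laws $P,Q$ and the variable $s_{A^*}$ are invariant under changing the sign of a coordinate $j\le r$ in both vectors, or of a coordinate $j>r$ in one vector. So only the first $r$ diagonal entries of $\nabla H(A^*)$ can be nonzero. By Cauchy--Schwarz they differ from those of $\Lambda$ by at most $Ce^{-c_1r/2}$.

(b) Test against $\Delta$ with $\|\Delta\|_F=1$. Since $f'$ is $C/r$-Lipschitz, each expectation changes by at most $(C/r)\|s_{A-A'}\|_4\|s_\Delta\|_4\,e^{-c_1r/2}$.

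(c) Let $\delta=\|A-A^*\|_F$. We have $\tilde A\in\cK$ and $\tilde A^*\in\cK_0$. Suppose first that $\tilde A\in\cK_0$. Integrating the gradient along the segment and using (b),
\[
H(\tilde A)-H(\tilde A^*)\le\ip{\nabla H(A^*)}{\tilde A-\tilde A^*}+Ce^{-c_1r/2}(\delta+\sqrt r\epsilon)\delta .
\]
Since $\|(\tilde A-\tilde A^*)-(A-A^*)\|_F\le3\epsilon\delta$, part (a) and Lemma \ref{lem:pol} bound the inner product by $-\rho\delta^2/4+C\sqrt r\epsilon\delta$. The claim follows.

If $\tilde A\notin\cK_0$, then $H(\tilde A)\le f(3\rho r/4)+C\sqrt r=3\rho r/8+C\sqrt r$. On the other hand, $f(s)\ge s-3\rho r/8$ gives $H(\tilde A^*)\ge5\rho r/8-3\epsilon r-C\sqrt r$. The difference is at least $\rho r/8\ge\rho\delta^2/32$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trunc}}

Put
\[
v=m+ne^{-c_1r/4},\qquad\delta_*=\sqrt{vrh}/m .
\]
It suffices to prove $\Err\le C\delta_*^2$. We may assume $\delta_*^2\le cr$, so that $n\ge m\ge Ch$. By (T2), with probability at least $1-2e^{-h}$, the matrices $W_1=\hat\Sigma_x^{-1/2}\Sigma_x^{1/2}$ and $W_2=\hat\Sigma_y^{-1/2}\Sigma_y^{1/2}$ are within $\epsilon=C\sqrt{h/n}$ of $I$. Note that $\sqrt r\epsilon\le C\delta_*$. By \eqref{eq:back}, it remains to show $\|\hat A-A^*\|_F\le C\delta_*$.

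Let $F$ be the negative of \eqref{eq:loss} evaluated on $(\bar x_i,\bar y_i)$. The loss used by the algorithm is $-F(\tilde A)$, with $\tilde A=W_1^\top AW_2$. Counting true pairs gives $\E F=(m-1)H$. Let $Z=F-\E F$, and decompose
\begin{equation}\label{eq:decomp}
Z=Z_{\rm true}+Z_0-\frac1n\sum_{k=0}^{n-1}Z_k .
\end{equation}
Here $Z_k$ is the centered sum of $f(s_A)$ over those pairs $(i,\,i+k\bmod n)$ that are not true. The term $Z_{\rm true}$ is the centered sum over the independent true pairs, with weights $\omega_i=\mathbf 1\{\pi(i)=i\}-1/n$. These satisfy $|\omega_i|\le1$ and $\sum\omega_i^2\le m$. By Lemma \ref{lem:color}, each $Z_k$ consists of three sums of independent terms. Logarithmic moment generating functions are convex, so bounds for independent sums carry over to $Z$ with a change of constants.

Let $\cB$ be the set of matrices of rank at most $r$ and operator norm at most $2$. It is contained in $\cK$.

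\begin{lem}\label{lem:incr}
For $A,A'\in\cB$, $\Delta=A-A'$ and $|t|\le c/\|\Delta\|$,
\[
\log\E e^{t(Z(A)-Z(A'))}\le Cvt^2\|\Delta\|_F^2 .
\]
\end{lem}

\begin{proof}
Let $Y=f(s_A)-f(s_{A'})$. Under $Q$ we have $|Y|\le|s_\Delta|\mathbf 1_E$, where $Q(E)\le2e^{-c_1r}$. Since $\|\Delta\|_F^2\le2r\|\Delta\|^2$, (T1) gives $\E e^{4|ts_\Delta|}\le2e^{c_1r}$ if $c$ is small. By H\"older's inequality,
\[
\log\E_Qe^{t(Y-\E Y)}\le t^2\,\E\bigl[s_\Delta^2e^{|ts_\Delta|}\mathbf 1_E\bigr]\le Ct^2\|\Delta\|_F^2\,e^{-c_1r/4}.
\]

Under $P$, write $\mu_A=\ip A\Gamma$ and $\bar s_A=s_A-\mu_A$, and let $Y_0=Y-f(\mu_A)+f(\mu_{A'})$. The Lipschitz bounds on $f$ and $f'$ give
\[
|Y_0|\le|\bar s_\Delta|+|\bar s_{\Delta'}|,\qquad\Delta'=\frac{4\mu_\Delta}{\rho r}A'.
\]
As $|\mu_\Delta|\le\|\Delta\|_*$, we have $\|\Delta'\|_F\le C\|\Delta\|_F$ and $\|\Delta'\|\le C\|\Delta\|$. By symmetrization and (T1),
\[
\E_Pe^{t(Y-\E Y)}\le\E\cosh(2tY_0)\le\tfrac12\E\bigl[\cosh(4t\bar s_\Delta)+\cosh(4t\bar s_{\Delta'})\bigr]\le e^{Ct^2\|\Delta\|_F^2}.
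\]
Now sum according to \eqref{eq:decomp}.
\end{proof}

\paragraph{Part (i).}
Apply (T4) with the metrics $C\sqrt v\|\cdot\|_F$ and $C\|\cdot\|$, and use the covering numbers in (T5). With probability at least $1-e^{-u}$,
\[
\sup_{A\in\cB,\ \|A-A^*\|_F\le\delta}|Z(A)-Z(A^*)|\le C\bigl(\delta\sqrt{v(rd+u)}+rd+u\bigr).
\]
Take $\delta=2^j\delta_*$ and $u=2^jh$ for all $j\ge0$. We have $\delta_*\sqrt{vrh}=m\delta_*^2$ and $rh\le m\delta_*^2$. So with probability at least $1-2e^{-h}$, for all $A\in\cB$,
\[
|Z(A)-Z(A^*)|\le Cm\,\delta_*^{1/2}(\|A-A^*\|_F+\delta_*)^{3/2}.
\]
Let $\delta=\|\hat A-A^*\|_F$. Both $W_1^\top\hat AW_2$ and $\tilde A^*$ lie in $\cB$, within $C(\delta+\delta_*)$ of $A^*$. Optimality of $\hat A$ and Lemma \ref{lem:pop}(c) give
\[
(m-1)(c\delta^2-C\delta_*^2)\le Cm\,\delta_*^{1/2}(\delta+\delta_*)^{3/2},
\]
and hence $\delta\le C\delta_*$.

\paragraph{Part (ii).}
Let $\beta$ be a small constant. We claim that, if the constant in the condition on $\eta^2n$ is large enough, then with probability at least $1-Ce^{-h}$,
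\begin{equation}\label{eq:grad}
\|\nabla Z(A)\|_{(2r)}\le Cm\delta_*+\beta m\|A-A^*\|_F\qquad\text{for all }A\in\cB\cap\cK_0 .
\end{equation}
Write $\nabla Z(A)=\sum_i\omega_i(\bar x_i\bar y_{\pi(i)}^\top-\Gamma)+R(A)$. Here $R(A)$ is the centered weighted sum of the matrices $\psi(s_A)\bar x\bar y^\top$, with $\psi=f'-1$ on true pairs and $\psi=f'$ on the others. Applying (T2) to the two groups of equal weight, the first sum has operator norm at most $C\sqrt{mh}$. Its $\|\cdot\|_{(2r)}$ norm is therefore at most $Cm\delta_*$.

Fix $\Delta$ with $\|\Delta\|_F\le1$. For $p\ge2$, H\"older's inequality and \eqref{eq:rare} give
\begin{align*}
\E|\psi(s_{A^*})s_\Delta|^p&\le(Cp\sqrt r)^pe^{-c_1r/2},\\
\E|(\psi(s_A)-\psi(s_{A^*}))s_\Delta|^p&\le(Cp\sqrt r)^pe^{-c_1r/2}\|A-A^*\|_F^2 .
\end{align*}
The second line uses $|\psi(s)-\psi(s')|^p\le C|s-s'|^2/r^2$. By Bernstein's inequality and \eqref{eq:decomp}, with probability at least $1-4e^{-u}$,
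\begin{align*}
|\ip{R(A^*)}\Delta|&\le C(\sqrt{vu}+\sqrt r\,u),\\
|\ip{R(A)-R(A^*)}\Delta|&\le C\bigl(\sqrt{ne^{-c_1r/4}u}\,\|A-A^*\|_F+\sqrt r\,u\bigr).
\end{align*}
Let $\Delta$ range over a $1/4$-net of the unit-norm matrices of rank at most $2r$, which determines $\|\cdot\|_{(2r)}$ up to a factor two. Let $A$ range over an $n^{-3}$-net of $\cB\cap\cK_0$ in Frobenius norm. By (T5), we can take $u=Crh$ in the first bound and $u=Crh\log(en)$ in the second. The hypotheses imply
\[
C\sqrt{ne^{-c_1r/4}rh\log(en)}\le\beta m,\qquad r^{3/2}h\log(en)\le C\sqrt{mrh}\le Cm\delta_* .
\]
On the event that controls $W_1,W_2$, all $\|\bar x_i\|^2$ and $\|\bar y_j\|^2$ are at most $Cn$, so $R$ is $Cn^3$-Lipschitz. Passing from the net to all $A$ costs at most $C\le Cm\delta_*$. This proves \eqref{eq:grad}.

Let $\delta_t=\|A_t-A^*\|_F$. The proof of Proposition \ref{prop:lin}, applied to $(\bar x_i,\bar y_i)$ and combined with the bound on $W_1,W_2$, gives $\delta_0^2\le Crh/(\eta^2n)\le cr$. Whenever $\delta_t^2\le cr$, we have $\tilde A_t\in\cB\cap\cK_0$. Since $-\nabla\mathcal L_f(A_t)=W_1\nabla F(\tilde A_t)W_2^\top$, \eqref{eq:grad} and Lemma \ref{lem:pop}(a),(b) give
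\[
\Bigl\|\frac{-\nabla\mathcal L_f(A_t)}{m-1}-\nabla H(A^*)\Bigr\|_{(2r)}\le C(\beta+e^{-c_1r/2})\delta_t+C\delta_* .
\]
For small $\beta$ and large $r_0$, Lemma \ref{lem:pol} yields $\delta_{t+1}\le\delta_t/2+C\delta_*$. Because $\delta_*^2\le2rh/(\eta^2n)$, the iterates stay in the region $\delta_t^2\le cr$. After $\lceil\log_2n\rceil$ steps, $\delta_t\le C\delta_*$. \qed

\subsection{Proof of Theorem \ref{thm:rematch}}

Let $\lambda=\kappa^{-2}$ and $A^\circ=\pol(\Sigma_{xy})$. For an index set $I$, let $X_I$ be the matrix with rows $x_i$, $i\in I$, and define $Y_I$ likewise. Let $\epsilon$ be a small constant and $q_0=\lceil\epsilon r\rceil$. We use two events.

First, $x_i^\top A^\circ y_j$ has mean at least $\lambda r$ if $j=\pi(i)$, and mean zero otherwise. By (T1), with probability at least $1-2n^2e^{-cr}\ge1-n^{-2}$,
\begin{equation}\label{eq:margin}
x_i^\top A^\circ(y_{\pi(i)}-y_j)\ge\lambda r/2\qquad\text{for all $i$ and all $j\ne\pi(i)$}.
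\end{equation}

Second, with probability at least $1-Ce^{-h}$, for $q\in\{1,q_0\}$ and all $I$ of any size $k\ge1$,
\begin{equation}\label{eq:sub}
\|X_I\|_{(q)}^2\vee\|Y_I\|_{(q)}^2\le C\bigl(q(k+h)+k\log(en/k)\bigr).
\end{equation}
Indeed, $\|X_I\|_{(q)}$ is a supremum of linear forms in independent coordinates, with coefficient vectors of norm at most $C$. For Gaussian coordinates, Chevet's inequality bounds its mean by $\sqrt q(\sqrt{k\|\Sigma_x\|}+\sqrt{\tr\Sigma_x})$. Apply (T3) with $u=h+2k\log(en/k)$ and take a union bound.

\paragraph{Rematching.}
On these events, let $A\in\cA$ be any matrix, possibly depending on the data, with
\begin{equation}\label{eq:init}
\|A-A^\circ\|_F\le\epsilon\sqrt r .
\end{equation}
Then $\Delta=A-A^\circ$ has $\|\Delta\|\le2$ and $\|\Delta\|_*\le2q_0$. By von Neumann's trace inequality and Cauchy--Schwarz,
\[
|\ip\Delta{X^\top Y}|\le2\sum_{j\le q_0}\lambda_j(X^\top Y)\le2\|X\|_{(q_0)}\|Y\|_{(q_0)}
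\]
for any conformable $X,Y$. Let $I=\{i:\hat\pi(i)\ne\pi(i)\}$, $k=|I|$, and $I'=\pi(I)=\hat\pi(I)$. Optimality of $\hat\pi$, \eqref{eq:margin} and \eqref{eq:sub} give
\[
\frac{\lambda rk}2\le\sum_{i\in I}x_i^\top\Delta(y_{\hat\pi(i)}-y_{\pi(i)})\le4\|X_I\|_{(q_0)}\|Y_{I'}\|_{(q_0)}\le C\bigl(q_0(k+h)+k\log(en)\bigr).
\]
Choose $\epsilon$ small and then $C_0$ large, so that the right side is at most $\lambda r(k+h)/4$. Then $k\le h$. Using \eqref{eq:sub} with $q=1$, and $k\log(en/k)\le2\sqrt{nk}$,
\[
\Bigl\|\sum_ix_i(y_{\hat\pi(i)}-y_{\pi(i)})^\top\Bigr\|\le2\|X_I\|\,\|Y_{I'}\|\le C(h+\sqrt{nh}).
\]
Apply (T2) to all $n+\ell$ true pairs. As $h\le n+\ell$, we get $\|\hat S-(n+\ell)\Sigma_{xy}\|\le C\sqrt{(n+\ell)h}$, and Lemma \ref{lem:pol} gives the stated error. It remains to verify \eqref{eq:init}. In part (i) it follows from Proposition \ref{prop:lin}.

\paragraph{Initialization in part (ii).}
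Let $k_\tau$ be the number of indices at which $\tau$ and $\pi$ agree, and let
\[
\Phi(A,\tau)=\sum_ix_i^\top Ay_{\tau(i)}-k_\tau\ip A{\Sigma_{xy}} .
\]
Fix a small constant $\epsilon_1$. We show that $\sup_{A,\tau}|\Phi|\le C\epsilon_1nr$ with probability at least $1-Ce^{-h}$, provided that $n/h$ and $C_0$ are large in terms of $\epsilon_1$.

Let $\Pi_1,\Pi_2$ project onto the eigenvectors of $\Sigma_x,\Sigma_y$ with eigenvalue at least $\epsilon_1^2$. Their ranks are at most $Ch/\epsilon_1^2$. By (T2), the full data matrix satisfies $\|X\|\le C\sqrt n$ and $\|X(I-\Pi_1)\|\le C\epsilon_1\sqrt n$. Also $\|(I-\Pi_1)\Sigma_{xy}\|\le C\epsilon_1$, and the same bounds hold for the second modality. So replacing $A$ by $\Pi_1A\Pi_2$ changes $\Phi$ by at most $C\epsilon_1nr$. So does moving $\Pi_1A\Pi_2$ to the nearest point of an $\epsilon_1$-net in operator norm. By (T5), this net has at most $e^{C'rh}$ points, where $C'$ depends on $\epsilon_1$.

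For fixed $A$ and $\tau$, $\Phi$ is a centered quadratic form whose matrix has operator norm at most $C$ and squared Frobenius norm at most $Cnr$. By (T1), $|\Phi|>\epsilon_1nr$ has probability at most $2e^{-c\epsilon_1^2nr}$. A union bound over the net and the $n!$ permutations proves the claim.

Comparing the joint maximizer $(A,\tau)$ with $(A^\circ,\pi)$ gives $k_\tau\ip A{\Sigma_{xy}}\ge n\ip{A^\circ}{\Sigma_{xy}}-C\epsilon_1nr>0$. As $k_\tau\le n$, it follows that $\ip{A^\circ-A}{\Sigma_{xy}}\le C\epsilon_1r$. For small $\epsilon_1$, Lemma \ref{lem:pol} gives \eqref{eq:init}. \qed

\subsection{Proof of Theorem \ref{thm:shuffled}}\label{app:shuffled}

Put $K=e^{c_*r}$ and recall that $d\le K$ and $n\ge e^{r/C_0-1}$. Since $\Err\le r$, we may assume that $r$ exceeds any given constant. We use the setting of Appendix \ref{app:pop}.

\paragraph{The estimator.}
Round the entries of $\hat\Sigma_x,\hat\Sigma_y$ to multiples of $n^{-1/2}$, obtaining $\check\Sigma_x,\check\Sigma_y$. If these are not positive definite, output anything. With $x',y'$ independent standard normal vectors, define
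\begin{align*}
\varphi_A(x,y)&=f(x^\top Ay)-\E f(x'^\top Ay)-\E f(x^\top Ay')+\E f(x'^\top Ay'),\\
T(A)&=\frac1n\sum_{i,j}\varphi_A(\check\Sigma_x^{-1/2}x_i,\ \check\Sigma_y^{-1/2}y_j).
\end{align*}
Let $\mathcal N$ be a fixed $K^{-1}$-net of $\cA$ in Frobenius norm. By (T5), we can take $\log|\mathcal N|\le CK^2$. Let $\hat A$ maximize $T$ over $\mathcal N$, and output $\check\Sigma_x^{1/2}\hat A\check\Sigma_y^{1/2}$. The estimator is invariant under relabeling, so we take $\pi$ to be the identity.

\paragraph{Exact whitening.}
Let $\bar T$ be the same statistic computed from $(\bar x_i,\bar y_j)$, and write $\varphi=\varphi_A$. We have $\E_P\varphi=H(A)$, and under $Q$ the kernel is centered in each argument. By \eqref{eq:rare}, $\|\varphi\|_{L^2(Q)}\le C\sqrt re^{-c_1r/4}$. Under both laws, $\|\varphi\|_p\le Cpr$.

Let $p\ge4$. By (T6), the terms with $i=j$ contribute $H(A)$ to $\bar T(A)$, up to an error of $L^p$ norm at most $Cp^2r/\sqrt n$. The sum over $i\ne j$ is four times the average, over a uniform subset $I$, of $\sum_{i\in I}\chi(\bar x_i)$, where $\chi(x)=\sum_{j\notin I}\varphi(x,\bar y_j)$. For fixed $I$, the vectors in this expression are independent. Apply (T6) conditionally on the $\bar y_j$, then Minkowski's inequality, and then (T6) to $\chi$:
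\begin{align*}
\Bigl\|\sum_{i\in I}\chi(\bar x_i)\Bigr\|_p&\le Cp\Bigl(\sqrt n\,\bigl\|\,\|\chi\|_{L^p(y)}\bigr\|_{L^2(x)}+n^{1/p}\|\chi\|_p\Bigr)\\
&\le Cp^2\bigl(n\|\varphi\|_{L^2(Q)}+n^{1/2+1/p}\|\varphi\|_{L^p(Q)}\bigr).
\end{align*}
Hence $\|\bar T(A)-H(A)\|_p\le Cp^3r(e^{-c_1r/4}+n^{-1/4})$. Take $p=K^5$. For small $c_*$ this is at most $1/(eK)$, and Markov's inequality gives
\begin{equation}\label{eq:ideal}
\Pr\Bigl(\max_{A\in\mathcal N}|\bar T(A)-H(A)|>1/K\Bigr)\le e^{CK^2-K^5}.
\end{equation}

\paragraph{Estimated whitening.}
We have $\E\|\hat\Sigma_x-\Sigma_x\|_F^2\le Cd^2/n$, and similarly for $y$. So with probability at least $1-C/K^2$, both rounded matrices are within $CK^2/\sqrt n$ of the truth in Frobenius norm. The number of pairs of grid matrices with this property is at most $(CK^2)^{2d^2}\le e^{CK^4}$.

Fix one such pair and whiten the data with it. The true pairs are then i.i.d.\ $N(0,\Omega')$, whereas exact whitening gives $N(0,\Omega)$ with $\Omega\succeq I/(B+2)$. The matrix $M=\Omega^{-1/2}\Omega'\Omega^{-1/2}-I$ satisfies $\|M\|_F\le CK^2/\sqrt n\le1/2$. The likelihood ratio of the two samples therefore has second moment
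\[
\det(I-M^2)^{-n/2}\le e^{CK^4}.
\]
By Cauchy--Schwarz, the event in \eqref{eq:ideal} has probability at most $e^{CK^4-K^5/2}$ for the data whitened in this way. A union bound over the grid shows that $\max_{\mathcal N}|T-H|\le1/K$ with probability at least $1-C/K$.

The function $H$ is $C\sqrt r$-Lipschitz in Frobenius norm, so on this event $H(A^*)-H(\hat A)\le C\sqrt r/K$. Lemma \ref{lem:pop}(c) with $W_1=W_2=I$, together with \eqref{eq:back}, gives $\Err\le C(\sqrt r/K+rK^4/n)$. Since $n\ge K^5$ and $\Err\le r$ always, $\E\,\Err\le Cr/K$. \qed

\subsection{Proofs of the Upper Bound in Theorem \ref{thm:main} and of Corollary \ref{cor:poly}}

Let $c_*\le\min(c_1/4,1/(2C_0))$ be small enough for Theorem \ref{thm:shuffled}, and put $K=e^{c_*r}$. It suffices to attain risk $Crd/n'$ separately for each of the three terms $n'$ of $n_{\rm eff}(K)$, and to use the estimator for the largest term. None of the estimators depends on $h$. A bound $\Err\le Crh/n'$ that holds with probability $1-Ce^{-h}$ for all $h\ge3d$ therefore integrates to $\E\,\Err\le Crd/n'$.

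For $n'=\ell$, use Proposition \ref{prop:lin}. For $n'=\min(\eta n,\eta^2nK)$, use Theorem \ref{thm:trunc}(i) if $r\ge r_0$, and Proposition \ref{prop:lin} otherwise. For $n'=\min(n,K)$ and $r\ge C_0\log(en)$, use Theorem \ref{thm:rematch}(ii) without the trusted pairs. Its bound is trivial for $h>n/C$, and the failure of \eqref{eq:margin} adds at most $r/n^2$ to the risk. For $n'=\min(n,K)$ and $r<C_0\log(en)$, use Theorem \ref{thm:shuffled} if $d\le K$, and the bound $\Err\le r$ otherwise. This proves the theorem.

For the corollary, use Theorem \ref{thm:rematch}(i) if $r\ge C_0\log(en)$. Otherwise $K\le\sqrt{en}$, while $\eta^2n\ge e$ implies $\eta n\ge\sqrt{en}$. The third term of $n_{\rm eff}(K)$ is then at most the second. The first two terms are attained by Proposition \ref{prop:lin} and Theorem \ref{thm:trunc}(ii). \qed

\section{Auxiliary Results}\label{app:aux}

Below, $\zeta$ is a vector of independent, centered, $\sigma$-sub-Gaussian coordinates with unit variance.

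\begin{description}
\item[(T1)] \emph{Hanson--Wright} \citep[Section 6.2]{vershynin}. The variable $Y=\zeta^\top M\zeta-\tr M$ satisfies $\log\E e^{tY}\le Ct^2\|M\|_F^2$ for $|t|\le c/\|M\|$. Hence $\|Y\|_p\le Cp\|M\|_F$, and
\[
\Pr(|Y|>u)\le2\exp\bigl(-c\min(u^2/\|M\|_F^2,\ u/\|M\|)\bigr).
\]

\item[(T2)] \emph{Sample covariances} \citep[Theorem 9]{kl}. Let $v_1,\dots,v_k$ be i.i.d.\ linear images of $\zeta$ with covariance $\Sigma$. If $\|\Sigma\|\le b$, $\tr\Sigma\le bh$ and $h\ge1$, then $\|\sum_i(v_iv_i^\top-\Sigma)\|\le Cb(\sqrt{kh}+h)$ with probability at least $1-e^{-h}$.

\item[(T3)] \emph{Talagrand's comparison} \citep[Section 8.6]{vershynin}. For a bounded symmetric set $\mathcal T$ and a standard normal vector $g$, with probability at least $1-2e^{-u}$,
\[
\sup_{t\in\mathcal T}\ip\zeta t\le C\Bigl(\E\sup_{t\in\mathcal T}\ip gt+\sqrt u\sup_{t\in\mathcal T}\|t\|\Bigr).
\]

\item[(T4)] \emph{Chaining} \citep[Theorem 3.5 and (4)]{dirksen}. Suppose a continuous process satisfies $\Pr(|Z_s-Z_t|>\sqrt u\,\mathsf d_2(s,t)+u\,\mathsf d_1(s,t))\le2e^{-u}$ for all $u\ge0$. Let $N_j(\epsilon)$ and $\mathsf D_j$ be the covering numbers and the diameter of the index set in the metric $\mathsf d_j$. For $u\ge1$, with probability at least $1-e^{-u}$,
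\[
\sup_t|Z_t-Z_{t_0}|\le C\Bigl(\int_0^\infty\!\sqrt{\log N_2(\epsilon)}\,d\epsilon+\int_0^\infty\!\log N_1(\epsilon)\,d\epsilon+\sqrt u\,\mathsf D_2+u\,\mathsf D_1\Bigr).
\]

\item[(T5)] \emph{Covering numbers.} In either the Frobenius or the operator norm, the $d_1\times d_2$ matrices of rank at most $q$ in the unit ball have an $\epsilon$-net of size $(C/\epsilon)^{Cqd}$, for $\epsilon\le1$. The Frobenius case is Lemma 3.1 of \citet{candes}. For the operator norm, write the matrix as a product of two contractions with inner dimension $q$ and cover each factor by a volume argument.

\item[(T6)] \emph{Rosenthal's inequality.} For i.i.d.\ centered $Y_i$ and $p\ge2$, $\|\sum_{i\le k}Y_i\|_p\le Cp(\sqrt k\|Y_1\|_2+k^{1/p}\|Y_1\|_p)$.

\item[(T7)] \emph{Broken samples} (\citealp{bai}; \citealp[Theorem 1 and Remark 1]{jiao}). Suppose the likelihood ratio kernel of a pair is square integrable, with singular values $1=\lambda_0>\lambda_1\ge\cdots$. The likelihood ratio of $k$ uniformly shuffled pairs against independent samples has second moment equal to the coefficient of $z^k$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$. This is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}$, so the Kullback--Leibler divergence is at most $\sum_{j\ge1}\lambda_j^2/(1-\lambda_1^2)$.
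\end{description}

\end{document}
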